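# Path-Constrained Markov Decision Processes at a prescribed discount factor: near-optimal stationary policies for models of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Path-Constrained Markov Decision Process (PC-MDP) asks for a stationary randomized policy that maximizes a discounted reward under PCTL constraints. The original algorithm for this model alters the discount factor, needs a transience assumption and, as we show, may fail to terminate on feasible instances. We give an algorithm that keeps the discount factor and accepts all PCTL constraints without time bounds, including nested ones. Its policy meets the probability thresholds up to a relative error $\epsilon$, and is near-optimal among the stationary policies that meet them exactly. The running time is polynomial in the input size and $1/\epsilon$ when the number of probabilistic operators and the treewidth of the model are bounded. Its exponent is linear in the treewidth, which is optimal under the Exponential Time Hypothesis.

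## 1 INTRODUCTION

Controllers of critical systems are judged on both performance and safety. The operator of a water network, for instance, wants to minimize a discounted energy bill. A regulator also requires that the probability of a reservoir running dry before a backup pump starts be below $10^{-9}$. The first requirement belongs to decision-theoretic planning, and the second to probabilistic model-checking.

Teichteil-Königsbuch [17] combined them in the PC-MDP model. His main result (Theorems 2 and 3 of [17]) states that an iterative linear programming algorithm, `ILP`, finds an $\epsilon$-optimal stationary policy whenever the problem is feasible. It assumes non-nested until constraints with strict inequalities and transient left-hand sets. The discount factor is chosen by the algorithm, and no running time is given. Removing the transience assumption is left open.

In this paper, we solve the same problem over the same policies, at the discount factor chosen by the designer. We allow nesting and non-strict inequalities, and make no transience assumption. As in [17], all horizons are infinite. Thresholds are met up to a relative error, so that $10^{-9}$ becomes at most $(1+\epsilon)10^{-9}$. For $k$ probabilistic operators and treewidth $w$, the running time is a polynomial of degree $O(kw)$ in the input size and $1/\epsilon$. This bound holds even when the discount factor is exponentially close to 1 or the controlled chain evolves very slowly.

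Section 2 recalls the models. Section 3 states the problem, gives a counterexample to the completeness of `ILP`, and discusses related work. Section 4 proves that policies of polynomial bit size suffice in every MDP, and derives the algorithm. Section 5 gives lower bounds, and section 6 concludes.

## 2 EXISTING MODELS FOR OPTIMIZATION AND VALIDATION

### 2.1 Markov Decision Processes

An MDP has finite sets $S$ and $A$ of states and actions, transition probabilities $T(s,a,s')$, expected rewards $r(s,a)$, an initial distribution $\alpha$, and a discount factor $0<\gamma<1$. All data are rational and written in binary.

A *policy* is always stationary and randomized: $\pi(s,a)$ is the probability of playing $a$ in $s$. Its value is $V(\pi)=E^\pi_\alpha\sum_{t\geqslant0}\gamma^t r(s_t,a_t)$. We write $V=V^+-V^-$, where $V^\pm$ is the value for the rewards $r^\pm=\max(\pm r,0)$. Let $\bar R=\max(1,\max|r|)$.

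The *graph* of the MDP joins $s\neq s'$ when some action can lead from one to the other. A *tree decomposition* is a tree whose nodes carry sets of states, called bags. Each edge of the graph must lie in some bag, and the bags containing a given state must form a nonempty subtree. The width is the largest bag size minus one, and the *treewidth* is the smallest possible width.

### 2.2 Path formulas

We use PCTL without time bounds, in positive normal form:

$$\varphi::=F\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid P_{\trianglerighteq p}[\varphi\,\mathcal U\,\varphi]\mid P_{\trianglerighteq p}[\varphi\,\mathcal W\,\varphi].$$

Here $F\subseteq S$, $p\in[0,1]$ is rational, and $\trianglerighteq$ is $\geqslant$ or $>$. A path satisfies $\varphi\,\mathcal U\,\psi$ if it reaches a $\psi$-state through $\varphi$-states. It satisfies $\varphi\,\mathcal W\,\psi$ if it does so or stays in $\varphi$-states forever. Formulas are evaluated in the Markov chain induced by the policy.

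The negation of $\varphi\,\mathcal U\,\psi$ is $\neg\psi\,\mathcal W\,(\neg\varphi\wedge\neg\psi)$. Negations and upper bounds can therefore be eliminated, at most doubling the number of distinct probabilistic subformulas.

A *specification* $\Phi$ is a conjunction of formulas $P_{\trianglerighteq p}[\cdot]$ whose outermost probabilities are taken from $\alpha$. We write $\pi\models\Phi$ when it holds under $\pi$.

## 3 PC-MDPs AT A PRESCRIBED DISCOUNT FACTOR

### 3.1 The constraint optimization problem

The problem is to maximize $V(\pi)$ subject to $\pi\models\Phi$. `ILP` replaces the probabilities in $\Phi$ by discounted ones, solves a linear program, and raises $\gamma$ until the resulting policy satisfies $\Phi$. This can fail under the assumptions of [17].

**Example.** In the initial state, the agent may stay with reward 0, or move with reward 1 to an absorbing state $g$ that gives no further reward. The constraint is that $g$ be reached with probability less than $1/2$. Always staying is feasible.

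A policy that moves with probability $x>0$ reaches $g$ almost surely. Yet its value and its discounted probability both equal $x/(1-\gamma+\gamma x)$, which tends to 0 with $x$. The uniform convergence stated in Theorem 2(ii) of [17] therefore fails. Moreover, the linear program has supremum $1/2$ for every $\gamma$, and each of its points with positive value violates the true constraint. So `ILP` never succeeds.

We keep the true probabilities and measure errors on their odds. For $\lambda>0$, let

$$[p]_\lambda=\frac{p}{p+\lambda(1-p)}.$$

This map is strictly increasing in $p$, fixes 0 and 1, and satisfies $[[p]_\lambda]_{\lambda'}=[p]_{\lambda\lambda'}$. For $0<\epsilon\leqslant1$,

$$\tfrac12\epsilon p(1-p)\leqslant p-[p]_{1+\epsilon}\leqslant\epsilon p(1-p).\tag{1}$$

Let $\Phi_\lambda$ be $\Phi$ with each threshold $p$ replaced by $[p]_\lambda$.

**Definition.** *An algorithm $(\epsilon,\eta)$-solves a PC-MDP if it either correctly reports that no policy satisfies $\Phi$, or returns a policy $\pi\models\Phi_{1+\epsilon}$ such that*

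$$V(\pi)\geqslant V(\sigma)-\epsilon\big(V^+(\sigma)+V^-(\sigma)\big)-\eta\quad\text{for all policies }\sigma\models\Phi.\tag{2}$$

We take $\epsilon,\eta\in(0,1)$ to be powers of $1/2$. Let $L$ be the bit size of the instance and

$$Z=L+1/\epsilon+\log_2(1/\eta).$$

Let $k\geqslant1$ be the number of distinct probabilistic subformulas of $\Phi$. Let $w$ be the treewidth, or 1 if the graph has no edge.

### 3.2 Relations to earlier work

Synthesis of stationary policies for PCTL is NP-hard [1], and becomes undecidable for history-dependent policies [3]. The closest general algorithm is that of Kučera and Stražovský [10]. It decides the stationary problem exactly, through the theory of the reals, in time exponential in the size of the model.

More efficient methods cover special constraints. Sprauel et al. [16] treat thresholds 0 and 1, and Savas et al. [15] treat one target to be reached with maximal probability. Etessami et al. [6] handle several path properties, but allow memory and have no discounted objective.

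Treewidth has been used to accelerate MDP problems that are already polynomial [4]. Bienstock and Muñoz [2] approximate polynomial programs of bounded treewidth, leaving a small residual in each equation. In a Bellman equation, this residual can be amplified by the expected time until the formula is decided. That time may be exponential, and is even unbounded over policies in the example above. To our knowledge, no earlier approximation scheme for our problem avoids this dependence.

We borrow several ideas. Geometric rounding in dynamic programs over tree decompositions follows Lampis [11], and geometric grids of objective values follow [14]. Separating the scales of a Markov chain goes back to Freidlin and Wentzell [7]. Lemma 3 is related to entrywise perturbation bounds [13], and uses the familiar device of a convex change of variable. The new ingredients are the bound on policy size in Theorem 1 and the certificates of Proposition 1, which round *differences* of values.

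## 4 SOLVING PC-MDPs OVER STATIONARY POLICIES

### 4.1 Occupation measures and short policies

Until probabilities are discontinuous in the policy, so action probabilities cannot simply be rounded. In concurrent games, doubly exponentially small probabilities are unavoidable [8]. We show that this does not happen in MDPs, by finding coordinates in which all until probabilities are Lipschitz.

A *circulation* on a finite set $X$ is a map $x:X\times X\to[0,\infty)$ such that $\sum_{v'}x(v,v')=\sum_{v'}x(v',v)$ for all $v$. We denote this sum by $x(v)$. If the support of $x$ is strongly connected on $X$, then $x$ defines an irreducible chain with transitions $x(v,v')/x(v)$.

**Lemma 1.** *Let $y,z$ be circulations such that the support of $y+z$ is strongly connected on $X$, and all positive entries of $y$ are at least $c$. Let $G,G'\subseteq X$ be disjoint and not both empty. Let $h_t(s)$ be the probability that the chain of $y+tz$, started in $s$, hits $G$ before $G'$. Then, for all $t,t'>0$,*

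$$|h_{t'}(s)-h_t(s)|\leqslant\frac{|X|\,\|z\|_1}{c}\,|t'-t|.$$

*Proof.* Run the chain of $x=y+t'z$ from $s$ and stop it in $C=G\cup G'$. Let $g(v)x(v)$ be the expected number of steps taken from $v$. Then $g=0$ on $C$, and the edge $(v,v')$ is used $g(v)x(v,v')$ times on average.

Let $\xi<\xi'$ be consecutive values of $g$, and $W=\{g\geqslant\xi'\}$. The flow of $x$ out of $W$ equals the flow into $W$; call it $f$. The walk leaves $W$ at most once more than it enters it, so $\xi'f-\xi f\leqslant1$.

Consider the connected components of the undirected support of $y$, including isolated vertices. If one of them meets both $W$ and its complement, then $f\geqslant c$, so $\xi'-\xi\leqslant1/c$. Subtract from $g$ its minimum on each component. The resulting function $\bar g$ satisfies $0\leqslant\bar g\leqslant|X|/c$ and vanishes on $C$.

Write $h=h_t$ and $\Delta_xh(v)=\sum_{v'}x(v,v')(h(v')-h(v))$. Outside $C$, we have $\Delta_yh=-t\Delta_zh$, hence $\Delta_xh=(1-t'/t)\Delta_yh$. Since $y$ is a circulation, $\Delta_yh$ sums to zero on each component. Summing the increments of $h$ along the stopped walk now gives

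$$
\begin{aligned}
h_{t'}(s)-h(s)&=\sum_v g(v)\Delta_xh(v)=\Big(1-\frac{t'}t\Big)\sum_v g(v)\Delta_yh(v)\\
&=\Big(1-\frac{t'}t\Big)\sum_v\bar g(v)\Delta_yh(v)=(t'-t)\sum_v\bar g(v)\Delta_zh(v).
\end{aligned}
$$

We conclude with $|\Delta_zh(v)|\leqslant z(v)$. □

**Theorem 1.** *For every policy $\sigma$ and every $0<\zeta<1$, there is a rational policy $\sigma'$ with the same support, of bit size polynomial in $L$ and $\log(1/\zeta)$, such that*

$$|\sigma'(s,a)-\sigma(s,a)|\leqslant\zeta,\qquad\big|Pr^{\sigma'}_s(F\,\mathcal U\,G)-Pr^{\sigma}_s(F\,\mathcal U\,G)\big|\leqslant\zeta$$

*for all $s\in S$, $a\in A$ and $F,G\subseteq S$.*

*Proof.* Add a state $*$ that moves uniformly to $S$, and an action `reset` leading from each state of $S$ to $*$. Let $\sigma_\tau$ play `reset` with probability $\tau$ and follow $\sigma$ otherwise. Its chain is irreducible on $X=S\cup\{*\}$.

For $F,G\subseteq S$, the event $F\,\mathcal U\,G$ means hitting $G$ before $X\setminus(F\cup G)$. By monotone convergence, its probability under $\sigma_\tau$ tends to its probability under $\sigma$ as $\tau\to0$. Fix $0<\tau\leqslant\zeta/4$ so that all these finitely many errors are at most $\zeta/2$.

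The invariant state-action distribution of $\sigma_\tau$ lies in the polytope

$$\mu\geqslant0,\qquad\sum_{v,a}\mu(v,a)=1,\qquad\sum_a\mu(v,a)=\sum_{v',a}\mu(v',a)T(v',a,v)\quad(v\in X).$$

By Carathéodory's theorem, it equals $\sum_{j=1}^m\beta_j\mu_j$, where the $\mu_j$ are vertices, $\beta_1\geqslant\dots\geqslant\beta_m>0$, and $m$ is at most the number of state-action pairs. By Cramer's rule, the vertices have bit size polynomial in $L$. Each induces a circulation $\sum_a\mu_j(v,a)T(v,a,v')$ of mass 1, whose positive entries are at least some $c=2^{-\mathrm{poly}(L)}$.

For $t\in(0,1]^{m-1}$, let $\pi[t]$ play actions in proportion to

$$\mu_1+t_1\mu_2+t_1t_2\mu_3+\dots+t_1\cdots t_{m-1}\mu_m.\tag{3}$$

All these policies have the same support, and $t_j=\beta_{j+1}/\beta_j$ gives $\sigma_\tau$.

Fix all coordinates except $t_j$, and divide eq. 3 by $t_1\cdots t_{j-1}$. It takes the form $y+t_jz$, where $y$ combines $\mu_1,\dots,\mu_j$ with coefficients at least 1, and $z$ has mass at most $m$. By Lemma 1, all the until probabilities are Lipschitz in $t_j$ with constant $|X|m/c$. The same bound holds for the action probabilities $(y(v,a)+t_jz(v,a))/(y(v)+t_jz(v))$. Indeed, they are constant if $y(v)=0$, and otherwise their derivative is at most $z(v)/y(v)\leqslant m/c$ in absolute value.

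Round each $\beta_{j+1}/\beta_j$ up to a multiple of $2^{-i}$, where $i$ is the least integer with $2^{-i}|X|m^2/c\leqslant\zeta/4$. The resulting policy $\pi'$ has polynomial bit size. Its action and until probabilities are within $\zeta/4$ of those of $\sigma_\tau$. In particular, it resets with probability at most $\zeta/2$.

Obtain $\sigma'$ from $\pi'$ by removing `reset` and renormalizing. It has the support of $\sigma$, and $|\sigma'-\sigma|\leqslant\zeta/2+\zeta/4+\tau\leqslant\zeta$. Renormalizing can only increase the probability of a finite path in $S$, so

$$Pr^{\sigma'}_s(F\,\mathcal U\,G)\geqslant Pr^{\sigma}_s(F\,\mathcal U\,G)-\zeta.\tag{4}$$

Finally, the set $S_0$ of states where $F\,\mathcal U\,G$ has probability zero depends only on the support. Under both policies, $1-Pr_s(F\,\mathcal U\,G)=Pr_s((S\setminus G)\,\mathcal U\,S_0)$. Applying eq. 4 to this event gives the opposite inequality. □

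### 4.2 Expressing constraints and rewards as local inequalities

In a finite chain, $\varphi\,\mathcal U\,\psi$ is almost surely equivalent to $(\varphi\wedge P_{>0}[\varphi\,\mathcal U\,\psi])\,\mathcal W\,\psi$. This rewriting at most doubles $k$ and commutes with $\Phi\mapsto\Phi_\lambda$. We may thus assume that $\mathcal U$ occurs only as $P_{>0}[\varphi\,\mathcal U\,\psi]$.

Add an initial state $s_{in}$, and let $S'=S\cup\{s_{in}\}$ and $N=|S'|$. A *plan* consists of a policy and, for each $s\in S'$, a *mode* $M(s)$: the set of probabilistic subformulas claimed to hold at $s$. The mode of $s_{in}$ is the set of conjuncts of $\Phi$. A state $s\in S$ claims $F$ if $s\in F$, and claims extend to $\wedge$ and $\vee$ in the usual way.

A plan defines $K=O(k)$ Markov chains, called *criteria*, on $S'$ and two absorbing states $\bot$ and $\top$. In all of them, $s_{in}$ moves according to $\alpha$. From $s\in S$, under action $a$, they move as follows.

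- **Criterion $P_{\trianglerighteq p}[\varphi\,\mathcal W\,\psi]$.** Go to $\top$ if $s$ claims $\psi$. Go to $\bot$ if $s$ claims neither $\varphi$ nor $\psi$. Otherwise follow $T$.
- **Criterion $P_{>0}[\varphi\,\mathcal U\,\psi]$.** Do the same, except that the last case goes to $\bot$ with probability $1/2$ and follows $T$ with probability $1/2$.
- **Criterion $+$.** Follow $T$ with probability $\gamma$, go to $\top$ with probability $(1-\gamma)r^+(s,a)/\bar R$, and otherwise go to $\bot$.
- **Criterion $-$.** Follow $T$ with probability $\gamma$, go to $\bot$ with probability $(1-\gamma)r^-(s,a)/\bar R$, and otherwise go to $\top$.

Let $h_c(s)$ be the probability of never reaching $\bot$ from $s$ in criterion $c$. With $v^\pm=(1-\gamma)V^\pm/\bar R$, we have $h_+(s_{in})=v^+$ and $h_-(s_{in})=1-v^-$.

A plan is *$\lambda$-valid* if $h_\chi(s)\trianglerighteq[p]_\lambda$ whenever $\chi=P_{\trianglerighteq p}[\cdot]$ belongs to $M(s)$.

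**Lemma 2.** *(i) The policy of a $\lambda$-valid plan satisfies $\Phi_\lambda$.*

*(ii) Let $\sigma\models\Phi$, and let $0<\zeta<1$ satisfy $\zeta<p-[p]_\lambda$ for all thresholds $0<p<1$ of $\Phi$. Then the policy $\sigma'$ of Theorem 1 belongs to a $\lambda$-valid plan.*

*Proof.* Let $F$ and $G$ be the sets of states claiming $\varphi$ and $\psi$. For a $\mathcal W$-criterion, $h_\chi(s)=Pr_s(F\,\mathcal W\,G)$. For a $\mathcal U$-criterion, $h_\chi(s)>0$ iff $Pr_s(F\,\mathcal U\,G)>0$. At $s_{in}$, the same holds with $Pr_\alpha$. Both events are monotone in $F$ and $G$, so (i) follows by induction on subformulas.

For (ii), let each state of $S$ claim the formulas that are true there under $\sigma$. With policy $\sigma$, this plan is 1-valid. Keep the modes and replace $\sigma$ by $\sigma'$. Each $F\,\mathcal W\,G$ is the complement of an until event, so its probability changes by at most $\zeta$. This handles thresholds in $(0,1)$. Comparisons with 0 and 1 depend only on the support, which is unchanged. □

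We now need lower bounds on $h_c$ that survive rounding. Fix one criterion, with transition matrix $Q$. For a function $u$ on $S'\cup\{\bot,\top\}$, set

$$\mathrm{up}_u(s)=\sum_{s'}Q(s,s')\,(u(s')-u(s))^+,\qquad\mathrm{down}_u(s)=\sum_{s'}Q(s,s')\,(u(s)-u(s'))^+.$$

These quantities are equal for $u=h_c$. The next lemma shows that a relative error between them is paid once per state, however long the chain runs.

**Lemma 3.** *Let $0=u(\bot)\leqslant u\leqslant u(\top)=1$ and $\lambda\geqslant1$. If $\mathrm{down}_u\leqslant\lambda\,\mathrm{up}_u$ on $S'$, then $h_c(s)\geqslant[u(s)]_{\lambda^N}$ for all $s$.*

*Proof.* Let $0=\xi_0<\dots<\xi_m=1$ be the values of $u$, so that $m\leqslant N+1$. Multiply each gap $\xi_{j+1}-\xi_j$ by $\lambda^j$, then rescale to $[0,1]$. Call the resulting function $u'$.

At a state of value $\xi_j$, and before rescaling, upward differences are multiplied by at least $\lambda^j$ and downward ones by at most $\lambda^{j-1}$. Hence $\mathrm{down}_{u'}\leqslant\mathrm{up}_{u'}$, which means $u'\leqslant Qu'$. Thus $u'(s)\leqslant Q^tu'(s)\leqslant Pr_s(s_t\neq\bot)$ for all $t$, and so $u'\leqslant h_c$. All multipliers lie in $[1,\lambda^N]$, which gives $u'(s)\geqslant[u(s)]_{\lambda^N}$. □

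### 4.3 Dynamic programming over a tree decomposition

A tree decomposition of width at most $2w+1$ can be computed in time $2^{O(w)}|S|$ [9]. Make it rooted and binary, with a number $d$ of nodes polynomial in $|S|$, and add $s_{in},\bot,\top$ to every bag.

A *profile* on a bag is a function $u$ with $0=u(\bot)\leqslant u\leqslant u(\top)$ and $u(\top)>0$. Two functions $u,u'$ are *$\rho$-close* on a set if, for all $s,s'$ in it,

$$\rho^{-1}(u(s)-u(s'))^+\leqslant(u'(s)-u'(s'))^+\leqslant\rho\,(u(s)-u(s'))^+.$$

**Lemma 4.** *Suppose each node $t$ has a profile $u_t$, and adjacent profiles are $\rho$-close on the intersection of their bags. Then some function $u$ on $S'\cup\{\bot,\top\}$ is $\rho^d$-close to every $u_t$ on its bag.*

*Proof.* Start with the profile of the root and proceed downwards. Suppose that $u$ is $\rho^j$-close to the profile of the parent of $t$. It is then $\rho^{j+1}$-close to $u_t$ on the intersection $I$ of the two bags, which contains $\bot$ and $\top$.

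Linear interpolation gives a function $f$ on $[0,u_t(\top)]$, with slopes in $[\rho^{-j-1},\rho^{j+1}]$, such that $u=f\circ u_t$ on $I$. By the subtree property, the other states of the bag have no value yet. Set $u=f\circ u_t$ on them. Then $u$ is $\rho^{j+1}$-close to $u_t$ on the whole bag. □

In the next statement, a requirement $h_c(s)\trianglerighteq\theta$ is attached to each criterion $c$, state $s\in S'$ and mode of $s$. Its threshold $\theta\in[0,1]$ is rational and computable in time polynomial in $Z$. The void requirement $h_c(s)\geqslant0$ is allowed.

**Proposition 1.** *Let $b$ and $1/\delta$ be positive integers bounded by a polynomial in $Z$. In time $Z^{O(kw)}$, one can either report failure or find a plan that meets all requirements with $[\theta]_{1+\delta}$ in place of $\theta$. Failure does not occur if the original requirements are met by a plan whose policy has bit size at most $b$.*

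*Proof.* **Sizes.** Consider a plan whose policy has bit size at most $b$. Its functions $h_c$ have polynomial bit size: once the states that cannot reach $\bot$ are given the value 1, they solve nonsingular linear systems.

Fix these functions. At each state $s$, the action distributions for which $\mathrm{down}_{h_c}(s)\leqslant\mathrm{up}_{h_c}(s)$ for all $c$ form a nonempty polytope. It is cut from a simplex by $K$ linear inequalities. Choose a vertex $\hat\pi(s,\cdot)$; it has polynomial bit size and at most $K+1$ nonzero entries.

Cramer's rule thus provides an explicit polynomial bound $B$, independent of the plan, such that the following numbers are zero or at least $2^{-B}$: the entries of $\hat\pi$, the differences $|h_c(s)-h_c(s')|$, and the transition probabilities of the criteria under single actions.

Let $\rho=1+\delta/(18dN)$, so that $\rho^{9dN}\leqslant1+\delta\leqslant2$. Let the *grid* consist of 0 and the integer powers of $\rho$ in $[2^{-3B-1},2]$. It has polynomially many elements, each of polynomial bit size.

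**Labels.** Consider the ordered pairs $(s,s')$ with $s\in S'$ that lie in a common bag, and assign each to one such node. They include every possible transition from $S'$ in every criterion. A *label* of node $t$ consists of:

- for each $s\in S'$ in the bag, a mode, and grid weights $\omega(s,a)$ of which between 1 and $K+1$ are nonzero;
- for each criterion, a profile $u_t$ whose consecutive distinct values differ by grid numbers;
- for each criterion and each $s\in S'$ in the bag, two grid numbers $U_t(s)$ and $D_t(s)$.

For a given criterion, let $q(s,s')$ be the sum over $a$ of $\omega(s,a)$ times the probability of moving from $s$ to $s'$ under $a$. A labeling of the tree is *accepted* if three tests hold for every node $t$ and every criterion.

**(T1)** Node $t$ and each of its children give the same modes and weights to shared states, and their profiles are $\rho$-close on the intersection of their bags.

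**(T2)** For each $s\in S'$ in the bag,

$$
\begin{aligned}
U_t(s)&\leqslant\sum_{s'}q(s,s')(u_t(s')-u_t(s))^++\sum_{t'}U_{t'}(s),\\
D_t(s)&\geqslant\sum_{s'}q(s,s')(u_t(s)-u_t(s'))^++\sum_{t'}D_{t'}(s).
\end{aligned}
$$

The sums range over the pairs $(s,s')$ assigned to $t$ and the children $t'$ whose bags contain $s$.

**(T3)** If $t$ is the highest node containing $s\in S'$, then $D_t(s)\leqslant\rho^{2d+2}U_t(s)$. Moreover, $u_t(s)/u_t(\top)\trianglerighteq[\theta]_\rho$ for the requirement attached to $s$ and its mode.

A profile is determined by an ordering of the bag and $O(w)$ grid numbers, and there are at most $2^K$ modes. Each node therefore has $Z^{O(kw)}$ labels. The tests involve only a node and its children, so a bottom-up pass finds an accepted labeling, if one exists, in time $Z^{O(kw)}$.

**Completeness.** Suppose the plan considered above meets the requirements. Use its modes, and round $\hat\pi$ up to the grid to obtain the weights. In each bag, round up the gaps between consecutive values of $h_c$ to obtain the profile. Every difference is multiplied by a factor in $[1,\rho]$. This gives (T1) and the threshold test of (T3).

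Working upwards, define $U_t(s)$ and $D_t(s)$ by rounding the right-hand sides of (T2) down and up, respectively, to zero or a power of $\rho$. Each transition term is between 1 and $\rho^2$ times its exact value under $\hat\pi$ and $h_c$, and goes through at most $d$ roundings. Nonzero results thus lie in $[2^{-3B}\rho^{-d},\rho^{d+2}]$ and belong to the grid. At the highest node containing $s$, with up and down computed under $\hat\pi$,

$$D_t(s)\leqslant\rho^{d+2}\,\mathrm{down}_{h_c}(s)\leqslant\rho^{d+2}\,\mathrm{up}_{h_c}(s)\leqslant\rho^{2d+2}U_t(s).$$

The labeling is accepted.

**Soundness.** By (T1), an accepted labeling gives one mode and one weight vector to each state. Normalizing the weights yields a plan. Fix a criterion and let $u$ be given by Lemma 4.

Sum (T2) over the nodes containing $s$ and apply (T3). Replacing the profiles by $u$ costs a factor $\rho^d$ on each side, so

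$$\mathrm{down}_u(s)\leqslant\rho^{4d+2}\,\mathrm{up}_u(s).$$

This inequality is unaffected by normalizing the weights or dividing $u$ by $u(\top)$. After that division, closeness and (T3) give $u(s)\trianglerighteq[\theta]_{\rho^{1+2d}}$. Lemma 3 then gives $h_c(s)\trianglerighteq[\theta]_\lambda$, where

$$\lambda=\rho^{1+2d+(4d+2)N}\leqslant\rho^{9dN}\leqslant1+\delta.\qquad\square$$

It remains to search over the rewards, which Algorithm 1 does on a geometric grid.

---

**Algorithm 1: Tree Dynamic Programming (`TDP`)**

1. Set $\delta=\epsilon/3$ and $\kappa=(1-\gamma)\eta/(6\bar R)$.
2. Let $\zeta$ be the largest power of $1/2$ such that $|A|\zeta\leqslant(1-\gamma)\kappa$ and $\zeta<\delta p(1-p)/2$ for all thresholds $0<p<1$. Let $b$ be the bound of Theorem 1 for $\zeta$.
3. Let $\Theta=\{0\}\cup\{(1+\delta)^{-j}:0\leqslant j\leqslant J\}$, where $J$ is least with $(1+\delta)^{-J}\leqslant\kappa$.
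4. For each $(\theta^+,\theta^-)\in\Theta^2$, apply Proposition 1 to these requirements: $(1+\delta)$-validity, $h_+(s_{in})\geqslant\theta^+$ and $h_-(s_{in})\geqslant1-\theta^-$.
5. Compute $V$ exactly for each policy found and return the best. If none was found, report infeasibility.

---

**Theorem 2 (main theorem).** *For every MDP, every rational $0<\gamma<1$ and every PCTL specification without time bounds, `TDP` $(\epsilon,\eta)$-solves the PC-MDP over stationary randomized policies in time*

$$\big(L+1/\epsilon+\log_2(1/\eta)\big)^{O(kw)}.$$

*Proof.* Both $b$ and $|\Theta|$ are polynomial in $Z$, which gives the running time. Every plan found is $(1+\delta)^2$-valid, and $(1+\delta)^2\leqslant1+\epsilon$. By Lemma 2(i), its policy satisfies $\Phi_{1+\epsilon}$.

Let $\sigma\models\Phi$. By eq. 1 and Lemma 2(ii), the policy $\sigma'$ of Theorem 1 belongs to a $(1+\delta)$-valid plan. Subtracting the Bellman equations of $\sigma$ and $\sigma'$ gives

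$$|v^\pm(\sigma')-v^\pm(\sigma)|\leqslant|A|\zeta/(1-\gamma)\leqslant\kappa.$$

Round $v^+(\sigma')$ down and $v^-(\sigma')$ up to elements $\theta^+$ and $\theta^-$ of $\Theta$. Then $\theta^+\geqslant(1-\delta)v^+(\sigma')-\kappa$ and $\theta^-\leqslant(1+\delta)v^-(\sigma')+\kappa$. The call for this pair cannot fail. By eq. 1, its policy $\pi$ satisfies

$$
\begin{aligned}
v^+(\pi)&\geqslant(1-\delta)\theta^+\geqslant(1-\epsilon)v^+(\sigma)-2\kappa,\\
v^-(\pi)&\leqslant(1+\delta)\theta^-\leqslant(1+\epsilon)v^-(\sigma)+4\kappa.
\end{aligned}
$$

Subtracting and multiplying by $\bar R/(1-\gamma)$ gives eq. 2. □

For fixed $k$, the running time is polynomial on navigation grids of bounded width. Planar graphs have treewidth $O(\sqrt{|S|})$ by the separator theorem [12], so planar models take time $2^{O(k\sqrt{|S|}\log Z)}$.

We also recover the termination property sought in [17], with exact satisfaction of the constraints.

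**Corollary 1.** *Suppose that all comparisons with thresholds in $(0,1)$ are strict. Run `TDP` on the tightened specification $\Phi_{1/(1+\epsilon)}$ with $\epsilon=\eta=2^{-j}$, for $j=1,2,\dots$ Every returned policy satisfies $\Phi$ exactly. Some run returns a policy iff $\Phi$ is feasible, and the returned values then converge to $\sup_{\sigma\models\Phi}V(\sigma)$.*

*Proof.* Relaxing $\Phi_{1/(1+\epsilon)}$ by $1+\epsilon$ gives $\Phi$, which proves the first claim. Let $\sigma\models\Phi$. There are finitely many states, and the comparisons that change are strict. By induction on subformulas, tightening changes no truth value under $\sigma$ once $\epsilon$ is small enough. From then on, every run returns a policy satisfying eq. 2 for $\sigma$. □

## 5 LOWER BOUNDS

The dependence on $w$ and on $1/\epsilon$ is necessary even in the setting of [17]. Both reductions below use only strict bounds on the probability of reaching one absorbing state $g$. We use the fact that, under the Exponential Time Hypothesis (ETH), no algorithm finds an $\ell$-clique in a $\nu$-vertex graph in time $f(\ell)\nu^{o(\ell)}$, for any computable $f$ [5].

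**Theorem 3.** *(i) Unless P = NP, no algorithm $(\epsilon,\eta)$-solves PC-MDPs in time polynomial in $L$, $\log(1/\epsilon)$ and $\log(1/\eta)$, even for $w=1$ and $k=2$.*

*(ii) Under ETH, none does so in time $f(w)Z^{o(w)}$ for a computable $f$, even for $k=1$ and $\gamma=1/2$.*

*Proof.* (i) Take a Subset Sum instance with positive integers $a_i$ of sum $W$ and target $0<t<W$. State $i$ has initial probability $a_i/W$, and may stay or move to $g$. The graph is a star. Under any policy, each state reaches $g$ with probability 0 or 1. Require that the total probability lie strictly between $(t-\frac12)/W$ and $(t+\frac12)/W$. For $\epsilon\leqslant1/W$, both $\Phi$ and $\Phi_{1+\epsilon}$ are feasible iff some subset sums to $t$.

(ii) Take a graph on $\{1,\dots,\nu\}$ with at least one edge, and $2\leqslant\ell\leqslant\nu$. Encode vertex $a$ by $t_a=\frac12+\frac a{2\nu}$. Let $\epsilon$ be the largest power of $1/2$ below $c_0/(\ell\nu)^2$, for a small absolute constant $c_0$. Set $\beta=\epsilon^{\ell+1}2^{-\ell}$ and $\eta=\epsilon\beta$.

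Costs are negative rewards, and actions are duplicated so that all states have equally many. Besides $g$ and an absorbing sink, which cost nothing, there are three kinds of states.

- **Selectors $j=1,\dots,\ell$.** Action `pass` costs 1 and leads with probability $\epsilon$ to the next selector, or to $g$ if $j=\ell$. Otherwise it leads to the sink. Action `drop` leads to the sink at no cost.
- **Pair states $(i,j)$, for $i<j$.** There is one action for each ordered pair $(a,a')$ of adjacent vertices. Its cost is a rational within $\epsilon$ of $(2+\ln t_a+\ln t_{a'})/8$. It leads to selector $i$ with probability $1/(4t_a)$, to selector $j$ with probability $1/(4t_{a'})$, and otherwise to the sink.
- **A waiting state.** At no cost, it moves to selector 1 with probability $\epsilon\beta$, and otherwise stays.

The initial distribution spreads mass $\beta$ uniformly over the pair states, and puts the rest on the waiting state. Deleting the selectors and the sink removes all edges, so $w\leqslant\ell+1$.

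For a given policy, let $x_j$ be the probability of `pass` at selector $j$, and $X=\prod_jx_j$. The probability $P$ of reaching $g$ satisfies

$$|P/\epsilon^\ell-X|\leqslant\epsilon2^{-\ell}.\tag{5}$$

The discounted cost is $x_j+O(\epsilon)$ from selector $j$, and $O(\epsilon\beta)$ from the waiting state.

Let $\psi(y)=y-1-\ln y$, which is at least $(y-1)^2/8$ on $(0,2]$. When $X>0$, let $\Psi$ be the sum over pair states of the mean of $\psi(x_i/t_a)+\psi(x_j/t_{a'})$ under the policy. The identity $x/t+\ln t=1+\ln x+\psi(x/t)$ gives

$$-\frac{8V}{\beta}=4+\frac2\ell\ln X+\frac{\Psi}{\binom\ell2}+O(\epsilon).\tag{6}$$

Run the algorithm with the constraint $P>\epsilon^\ell(1+\epsilon)^{-i}$, for each integer $0\leqslant i\leqslant4\ell/\epsilon$. All these instances have $Z=\nu^{O(1)}$.

Suppose there is an $\ell$-clique. Encoding its vertices in the selectors gives a policy $\sigma$ with $X_\sigma>2^{-\ell}$, $\Psi_\sigma=0$ and $V^+(\sigma)+V^-(\sigma)=O(\beta)$. Let $\pi$ be the output for the largest threshold that $\sigma$ satisfies. By eqs. 1 and 5, $X_\pi\geqslant(1-O(\epsilon))X_\sigma$. By eqs. 2 and 6, $\Psi_\pi=O(\ell^2\epsilon)$, which is less than $1/(128\nu^2)$ when $c_0$ is small.

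Let $a_j$ be a vertex whose code is nearest to the value of $x_j$ under $\pi$. Every other vertex $a$ has $|x_j-t_a|\geqslant1/(4\nu)$, and hence $\psi(x_j/t_a)\geqslant1/(128\nu^2)$. If some $a_i$ and $a_j$ with $i<j$ were equal or non-adjacent, every action of $(i,j)$ would incur such a term, a contradiction. So $a_1,\dots,a_\ell$ form a clique.

Rounding and checking all the outputs therefore decides whether an $\ell$-clique exists. An algorithm running in time $f(w)Z^{o(w)}$ would contradict [5]. □

## 6 CONCLUSION AND PERSPECTIVES

We gave an approximation scheme for stationary policies of PC-MDPs that keeps the prescribed discount factor and needs no transience assumption. It handles nested PCTL without time bounds, and is fully polynomial when the treewidth and the number of probabilistic operators are bounded. Under ETH, the exponent cannot be sublinear in the treewidth.

The polynomial has a large degree, and we have not implemented the algorithm. It remains open whether the factor $k$ in the exponent can be reduced, whether time bounds written in binary can be added, and whether planar models admit polynomial time for each fixed $\epsilon$.
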